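# Neural Collapse by Completing a Square: One Proof for Prototype Losses on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Koromilas et al. (2026) show that, with balanced classes and free unit-norm features and weights, every global minimizer of the NormFace, NTCE and NONL losses exhibits Neural Collapse (NC). Their proof treats the losses separately and imports two earlier characterizations of minimizers. We give a self-contained proof for all three at once, using one application of Jensen's inequality and one completed square. The losses are instances of a single objective in which the same-class terms cancel in pairs after linearization, so no reduction to class means is needed. The proof covers every temperature and every dimension $d\ge K-1$, where $K$ is the number of classes, and it gives the exact minimum values. A short comparison then yields the companion theorem on supervised contrastive learning (SCL).

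## 1 Introduction

Three normalized classification losses have the same optimum. NormFace contrasts an instance with all class prototypes. NTCE contrasts a prototype with all instances. NONL contrasts a prototype with the instances of the other classes. The main theorem of Koromilas et al. (2026, Theorem 4.1) states that in each case the optimal features coincide with their prototypes, and the prototypes form a regular simplex. *Can one calculation explain all three cases?*

The existing proof takes the NormFace case from Yaras et al. (2022). For each of the other two losses, it passes to class means, applies a theorem of Koromilas et al. (2024) to the reduced problem, and recovers the individual features by a projection argument.

These stages can be avoided. Each loss pairs a sequence of anchors $\mathbf a_i$ with a sequence of candidates $\mathbf b_i$, and *one of the two sequences is constant on classes*. Hence $(\mathbf a_i-\mathbf a_j)^\top(\mathbf b_j-\mathbf b_i)=0$ whenever $i$ and $j$ share a label. This identity removes the same-class terms from the linearization of the loss at NC. What remains is bounded below by a sum of squares. We make **three contributions**:

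**C1.** We give **one elementary proof** of NC optimality for all three losses, with no appeal to an earlier optimality theorem (Theorem 4.2, Appendix A).

**C2.** The same calculation gives the **minimum values**, weakens $d\ge K$ to $d\ge K-1$, and bounds the feature–prototype distance at near-minimizers.

**C3.** We derive the **equivalence of SCL and prototype–softmax minimizers** from a pointwise inequality between those two losses (Theorem 4.3, Appendix B).

## 2 Related Work

**Neural Collapse under cross-entropy.** NC was identified by Papyan et al. (2020). The closest elementary proof is that of Lu and Steinerberger (2022), for one sample per class. It applies Jensen's inequality twice and then bounds a bilinear form through the spectrum of a Kronecker product. Alcala et al. (2026) give a compact version for a single family of vectors, and our last step, which reads the angles off a vanishing row sum, appears in both papers. Graf et al. (2021) and Yaras et al. (2022) allow many samples per class, and Li et al. (2026) include biases for $d\ge K-1$. Linearizing cross-entropy through weighted concavity of the logarithm is an idea of Fang et al. (2021) and Zhu et al. (2021). *We apply that idea to the whole denominator at once, with the softmax probabilities at NC as weights.*

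**Contrastive losses on the hypersphere.** Koromilas et al. (2024) and Lee et al. (2025) establish simplex optimality for families of two-view losses. Our completed square is an elementary form of the bilinear bound of Lu and Steinerberger, and it is related to the inequality of Lee et al. between mean positive and mean negative similarity. Luthra et al. (2025) treat a negatives-only loss without prototypes, and Wang et al. (2026) study approximate collapse near the optimum. *Our addition is the common form of the prototype losses and the cancellation that lets these standard tools act directly on samples, for either choice of anchor.*

**SCL and class-mean classifiers.** Graf et al. (2021) characterize the minimizers of SCL, and Koromilas et al. (2026) use that result to prove their equivalence theorem. Comparing a contrastive loss with a mean classifier by Jensen's inequality goes back to Saunshi et al. (2019). Averaging the positives separately from the negatives follows Graf et al. and Kini et al. (2024). *We combine these two devices to bound SCL below by the prototype loss itself.*

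## 3 Preliminaries

**Notation.** There are $K\ge2$ classes with $n\ge1$ samples each, so $M=nK$ samples in total. Sample $i$ has label $y_i$. We write $j\sim i$ when $y_j=y_i$, including $j=i$. A sequence $\mathbf a_1,\dots,\mathbf a_M$ is *class-constant* if $\mathbf a_i=\mathbf a_j$ whenever $j\sim i$. For a temperature $\tau>0$, set

$$
\gamma=\frac{K}{K-1}=\frac{M}{M-n},\qquad \rho=e^{-\gamma/\tau}.
$$

### 3.1 Learning Objectives

**Classifier learning.** In the unconstrained-features model, the features $\mathbf u_1,\dots,\mathbf u_M$ and prototypes $\mathbf w_1,\dots,\mathbf w_K$ are arbitrary unit vectors in $\mathbb R^d$. With $S_{ic}=\mathbf u_i^\top\mathbf w_c$, the three losses are

$$
\begin{aligned}
L_{\rm NF}&=-\frac1M\sum_i\log\frac{e^{S_{iy_i}/\tau}}{\sum_{c=1}^K e^{S_{ic}/\tau}},\\
L_{\rm NTCE}&=-\frac1M\sum_i\log\frac{e^{S_{iy_i}/\tau}}{\sum_{j=1}^M e^{S_{jy_i}/\tau}},\\
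L_{\rm NONL}&=-\frac1M\sum_i\log\frac{e^{S_{iy_i}/\tau}}{\sum_{j\not\sim i} e^{S_{jy_i}/\tau}}.
\end{aligned}
$$

**Supervised contrastive learning.** Here the unit features are the only variables. We count each augmented view as a sample, so $n\ge2$. Let $\boldsymbol\mu_c=\frac1n\sum_{j:y_j=c}\mathbf u_j$ be the class means, and let $s_i=\frac1{n-1}\sum_{j\sim i,\,j\ne i}\mathbf u_i^\top\mathbf u_j$ be the mean similarity of sample $i$ to its positives. The SCL loss and the prototype loss of Koromilas et al. (2026) are

$$
\begin{aligned}
L_{\rm SCL}&=-\frac1M\sum_i\log\frac{e^{s_i/\tau}}{\sum_{j\ne i}e^{\mathbf u_i^\top\mathbf u_j/\tau}},\\
L_{\rm proto}&=-\frac1M\sum_i\log\frac{e^{\mathbf u_i^\top\boldsymbol\mu_{y_i}/\tau}}{n\sum_c e^{\mathbf u_i^\top\boldsymbol\mu_c/\tau}-e^{\mathbf u_i^\top\boldsymbol\mu_{y_i}/\tau}}.
\end{aligned}
$$

### 3.2 Neural Collapse

A configuration exhibits NC if there are unit vectors $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_K$ with:

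- **(NC1)** $\mathbf u_i=\boldsymbol\zeta_{y_i}$ for all $i$;
- **(NC2)** $\boldsymbol\zeta_c^\top\boldsymbol\zeta_{c'}=-\frac1{K-1}$ for all $c\ne c'$;
- **(NC3)** $\mathbf w_c=\boldsymbol\zeta_c$ for all $c$.

Unit vectors satisfying NC2 form a *simplex equiangular tight frame (ETF)*. They are centered, since $\|\sum_c\boldsymbol\zeta_c\|^2=K-K=0$.

A simplex ETF exists exactly when $d\ge K-1$. Its Gram matrix has rank $K-1$, and the vectors $\sqrt\gamma\,(\mathbf e_c-\frac1K\mathbf 1)$ realize it in the hyperplane $\mathbf 1^\perp\subset\mathbb R^K$. Any two simplex ETFs have the same Gram matrix, so they differ by an orthogonal map. After composing with the reflection that swaps two vertices, if necessary, they differ by a rotation and a relabeling.

## 4 Prototype Contrast in the Unit Ball

### 4.1 Revisiting the Losses: One Objective, Two Choices of Anchor

Call a pair of sequences $(\mathbf a_i)_{i=1}^M$, $(\mathbf b_i)_{i=1}^M$ *admissible* if all their vectors have norm at most one and at least one sequence is class-constant. For $\lambda\ge0$, define

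$$
F_\lambda(\mathbf a,\mathbf b)=\frac1M\sum_i\log\Big(\lambda\sum_{j\sim i}e^{\mathbf a_i^\top(\mathbf b_j-\mathbf b_i)/\tau}+\sum_{j\not\sim i}e^{\mathbf a_i^\top(\mathbf b_j-\mathbf b_i)/\tau}\Big).
$$

Dividing each denominator in Section 3.1 by its numerator gives Table 1. The term $\log n$ appears in the first row because each prototype occurs $n$ times among the $\mathbf b_j$.

**Table 1.** Four losses as values of $F_\lambda$ on admissible pairs.

| $F_\lambda(\mathbf a,\mathbf b)$ | $\mathbf a_i$ | $\mathbf b_i$ | $\lambda$ |
|---|---|---|---|
| $L_{\rm NF}+\log n$ | $\mathbf u_i$ | $\mathbf w_{y_i}$ | $1$ |
| $L_{\rm NTCE}$ | $\mathbf w_{y_i}$ | $\mathbf u_i$ | $1$ |
| $L_{\rm NONL}$ | $\mathbf w_{y_i}$ | $\mathbf u_i$ | $0$ |
| $L_{\rm proto}$ | $\mathbf u_i$ | $\boldsymbol\mu_{y_i}$ | $1-1/n$ |

### 4.2 A Unified Bound

**Lemma 4.1 (Minimum of the common objective).** *Let $Z=\lambda n+(M-n)\rho$. Every admissible pair satisfies $F_\lambda(\mathbf a,\mathbf b)\ge\log Z$. Equality holds if and only if there is a simplex ETF with $\mathbf a_i=\mathbf b_i=\boldsymbol\zeta_{y_i}$ for all $i$.*

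The first three rows of Table 1 turn the lemma into the main theorem, which Koromilas et al. (2026) state for $d\ge K$. Both proofs are in Appendix A.

**Theorem 4.2 (NC optimality of NormFace, NTCE and NONL).** *Let $d\ge K-1$ and $\tau>0$. For each of $L_{\rm NF}$, $L_{\rm NTCE}$ and $L_{\rm NONL}$, the global minimizers are exactly the configurations satisfying NC1–NC3. They are unique up to rotation and relabeling. The minimum values are, respectively,*

$$
\log\big(1+(K-1)\rho\big),\qquad \log\big(n+(M-n)\rho\big),\qquad \log\big((M-n)\rho\big).
$$

The fourth row leads to their second theorem, proved in Appendix B. We make explicit the dimension condition that its ETF conclusion requires.

**Theorem 4.3 (SCL and the prototype loss).** *Let $n\ge2$, $d\ge K-1$ and $\tau>0$. Every configuration of unit features satisfies*

$$
L_{\rm SCL}\ \ge\ L_{\rm proto}\ \ge\ \log\big(n-1+(M-n)\rho\big).
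$$

*Each loss attains the right-hand side exactly at the configurations satisfying NC1 and NC2. In particular, the two losses have the same global minimizers.*

## 5 Comparison and Discussion

### 5.1 What the Proof Removes

**Compared with the original proof.** Two imported theorems, two reduction lemmas and two lifting arguments are replaced by the single proof of Lemma 4.1. The lemma also settles a point in the original reduction. That argument treats class means as unit vectors, although they are initially known only to lie in the unit ball. Lemma 4.1 with $n=1$ is the class-level statement on the ball.

**Compared with earlier direct arguments.** One could instead extend the scheme of Lu and Steinerberger to many samples per class. This takes a Jensen step over the negatives, another over the positives for NTCE, and a further one across samples using convexity of $t\mapsto\log(1+\alpha e^t)$. It then takes a spectral or Cauchy–Schwarz bound, together with its equality case. Our proof uses one Jensen step for all the losses, and unit norms, centering and alignment are all read off one display.

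### 5.2 Near-Minimizers

Suppose one of the losses in Theorem 4.2 is within $\varepsilon$ of its minimum. Displays (2) and (3) below, together with $\|\mathbf a_i-\mathbf b_i\|^2\le2\|\mathbf a_i-\mathbf b_i+\bar{\mathbf b}\|^2+2\|\bar{\mathbf b}\|^2$, give

$$
\frac1M\sum_i\|\mathbf u_i-\mathbf w_{y_i}\|^2\ \le\ \frac{4\tau Z}{M\rho}\,\varepsilon\ =\ \frac{K-1+\lambda e^{\gamma/\tau}}{K}\,4\tau\varepsilon .
$$

For NONL, where $\lambda=0$, the right-hand side is at most $4\tau\varepsilon$.

### 5.3 Limitations

**(i)** As in the original theorems, the classes are balanced and the features are free variables. **(ii)** For $d<K-1$ the lower bounds hold but are not attained, and we do not identify the minimizers. **(iii)** The argument says nothing about training dynamics.

## 6 Conclusion

NormFace, NTCE, NONL and the prototype loss share their optimal geometry because they share, up to a positive factor, one linearization at that geometry. Completing a square in this linearization proves NC optimality for all four, and a pointwise comparison extends it to SCL.

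## Appendix A. Optimality of Neural Collapse for the Three Losses

**Proof of Lemma 4.1.** Let $\bar{\mathbf b}=\frac1M\sum_j\mathbf b_j$, and put

$$
x_{ij}=\mathbf a_i^\top(\mathbf b_j-\mathbf b_i)+\gamma\,\mathbb 1[j\not\sim i].
$$

Since $(M-n)\gamma=M$, the row sums are

$$
\sum_j x_{ij}=M\big(1-\mathbf a_i^\top(\mathbf b_i-\bar{\mathbf b})\big).\tag{1}
$$

For $j\sim i$, admissibility gives $x_{ij}+x_{ji}=(\mathbf a_i-\mathbf a_j)^\top(\mathbf b_j-\mathbf b_i)=0$. So *the same-class entries of $x$ sum to zero*.

**Step 1: Jensen's inequality.** Let $p_{ij}=\lambda/Z$ for $j\sim i$, and $p_{ij}=\rho/Z$ otherwise. Then $\sum_jp_{ij}=1$, and concavity of the logarithm gives

$$
\begin{aligned}
F_\lambda-\log Z
&=\frac1M\sum_i\log\sum_jp_{ij}\,e^{x_{ij}/\tau}\\
&\ge\frac1{M\tau}\sum_{i,j}p_{ij}\,x_{ij}
\ =\ \frac{\rho}{\tau Z}\sum_i\big(1-\mathbf a_i^\top(\mathbf b_i-\bar{\mathbf b})\big).
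\end{aligned}\tag{2}
$$

For the last equality, the same-class entries sum to zero, so their common weight can be changed from $\lambda/Z$ to $\rho/Z$. All weights are then equal, and (1) applies.

**Step 2: completing the square.** We have $2\ge\|\mathbf a_i\|^2+\|\mathbf b_i\|^2$ and $\sum_i\|\mathbf b_i\|^2=\sum_i\|\mathbf b_i-\bar{\mathbf b}\|^2+M\|\bar{\mathbf b}\|^2$. Therefore

$$
2\sum_i\big(1-\mathbf a_i^\top(\mathbf b_i-\bar{\mathbf b})\big)\ \ge\ \sum_i\big\|\mathbf a_i-(\mathbf b_i-\bar{\mathbf b})\big\|^2+M\|\bar{\mathbf b}\|^2\ \ge\ 0.\tag{3}
$$

This proves $F_\lambda\ge\log Z$.

**Step 3: the equality case.** If $F_\lambda=\log Z$, then every inequality in (2) and (3) is an equality. By (3), all vectors have unit norm, $\bar{\mathbf b}=\mathbf 0$, and $\mathbf a_i=\mathbf b_i$. One of the sequences is class-constant, so $\mathbf a_i=\mathbf b_i=\boldsymbol\zeta_{y_i}$ for some unit vectors $\boldsymbol\zeta_c$.

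Fix a row $i$ of $x$. Its same-class entries vanish, and by (1) so does its sum. Its other entries have positive weight in (2), so strict concavity of the logarithm makes them all equal. They therefore vanish too, which says that $\boldsymbol\zeta_c^\top\boldsymbol\zeta_{c'}=1-\gamma=-\frac1{K-1}$ for $c\ne c'$.

Conversely, if $\mathbf a_i=\mathbf b_i=\boldsymbol\zeta_{y_i}$ for a simplex ETF, then $x=0$, and the first line of (2) gives $F_\lambda=\log Z$. ∎

**Proof of Theorem 4.2.** Apply Lemma 4.1 to the first three rows of Table 1. Each loss is at least its stated value, with equality exactly when $\mathbf u_i=\mathbf w_{y_i}=\boldsymbol\zeta_{y_i}$ for a simplex ETF. This is NC1–NC3. By Section 3.2, such configurations exist for $d\ge K-1$ and are unique up to rotation and relabeling. ∎

## Appendix B. Comparison of SCL with the Prototype Loss

**Proof of Theorem 4.3.**

**(A) Pointwise comparison.** Fix $i$. Apply convexity of the exponential to the $n-1$ positives of $i$ and to each of the other classes:

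$$
\sum_{j\ne i}e^{\mathbf u_i^\top\mathbf u_j/\tau}\ \ge\ (n-1)\,e^{s_i/\tau}+n\sum_{c\ne y_i}e^{\mathbf u_i^\top\boldsymbol\mu_c/\tau}.
$$

Since $s_i\le1$, we have $s_i\le\frac{1+(n-1)s_i}{n}=\mathbf u_i^\top\boldsymbol\mu_{y_i}$. Dividing by $e^{s_i/\tau}$ therefore gives

$$
e^{-s_i/\tau}\sum_{j\ne i}e^{\mathbf u_i^\top\mathbf u_j/\tau}\ \ge\ n-1+n\sum_{c\ne y_i}e^{\mathbf u_i^\top(\boldsymbol\mu_c-\boldsymbol\mu_{y_i})/\tau}.
$$

Taking logarithms and averaging over $i$ yields $L_{\rm SCL}\ge L_{\rm proto}$. Both steps are equalities when the features are class-constant.

**(B) Common minimizers.** By Lemma 4.1 and the last row of Table 1, $L_{\rm proto}\ge\log(n-1+(M-n)\rho)$, with equality exactly under NC1 and NC2. Such configurations exist because $d\ge K-1$. They are class-constant, so by (A) the loss $L_{\rm SCL}$ attains the same bound there. At every other configuration, $L_{\rm SCL}\ge L_{\rm proto}>\log(n-1+(M-n)\rho)$. ∎
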